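\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\snr}{\mathit{snr}}
\newcommand{\inr}{\mathit{inr}}
\newcommand{\En}{\mathcal{E}}

\title{On the Feedback Gain of Many-User Continuous-Time Gaussian Interference Channels: Few Rounds and Linear Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}\maketitle

\begin{abstract}
Without feedback, interference has no effect on the capacity region of a continuous-time white Gaussian interference channel. Liu and Han proved this, and used a two-stage code to show that feedback enlarges the region of some two-user channels. We study how large the gain can be with $m$ users, independent noises, and feedback from each receiver to its own sender only. Our main results concern the symmetric channel with fixed direct and cross power gains $\snr$ and $\inr>0$, and power $P$ per sender.

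If the senders consult the feedback a fixed number $L\ge1$ of times, the best rate per user over all codes is of order $m^{L/(L+1)}$. In particular, two-stage codes reach order $\sqrt m$ and no more. If the senders use the feedback continuously but linearly, with arbitrary codebooks and decoders, the best rate per user is $(1+o(1))\,\inr\,P\,m\log\log m/(2\log m)$, a vanishing fraction of the full-cooperation bound. Both converses follow from bounds for more general gain matrices in terms of a factorization norm. If only $o(m/\log m)$ users have messages, they can all attain the full-cooperation bound asymptotically. For nonlinear codes with unlimited feedback and all users active, a gap of order $\log m/\log\log m$ remains.
\end{abstract}

\section{Introduction}

Under the Brownian motion formulation, a continuous-time white Gaussian interference channel with $m$ pairs of senders and receivers is given by
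\begin{equation}\label{IC}
Y_i(t)=\sum_{j=1}^m a_{ij}\int_0^t X_j(s,M_j,Y_{j,0}^s)\,ds+B_i(t),\qquad t\in[0,T].
\end{equation}
Sender $j$ knows its message $M_j$ and the past $Y_{j,0}^s$ of its own receiver's output, and it has power $P_j$. Receiver $i$ decodes $M_i$ from $Y_i$. Throughout, the $B_i$ are independent standard Brownian motions and logarithms are natural.

Liu and Han~\cite[Section 5.2]{LH} showed that without feedback the capacity region is the box $R_j\le a_{jj}^2P_j/2$, whatever the cross gains are. They also adapted a two-stage code of Suh and Tse~\cite{ST} to show that feedback enlarges this box for certain two-user channels with strong cross links. We ask how far this gain can be pushed.

There is a simple ceiling. Give a decoder all the outputs and all the messages except $M_j$. The only input it cannot compute is then $X_j$, so the formula of~\cite{KZZ} for mutual information yields the \emph{full-cooperation bound}
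\begin{equation}\label{coop}
R_j\le \frac{P_j}{2}\sum_{i=1}^m a_{ij}^2 .
\end{equation}
Consider the \emph{symmetric channel}, the $m$-user form of the example in~\cite{LH}:
\begin{equation}\label{sym}
a_{jj}=\sqrt{\snr},\qquad a_{ij}=\sqrt{\inr}>0\quad(i\ne j),\qquad P_j=P .
\end{equation}
Here (\ref{coop}) grows linearly in $m$, while the rate without feedback stays at $\snr\,P/2$. The bound (\ref{coop}) pools the observations of all the receivers for free. In the actual channel they can be pooled only by transmitting them over the same noisy medium, which costs energy. We determine this cost for two classes of codes.

The known approximations of the feedback capacity in discrete time, for two users~\cite{ST} and for the symmetric $m$-user channel~\cite{MTP}, have additive gaps per channel use. They say nothing about (\ref{IC}), where channel uses are unlimited. The closest earlier work is on relaying. Dana and Hassibi~\cite{DH} showed that two-hop beamforming by $m$ relays improves power efficiency by a factor of order $\sqrt m$. Niesen and Diggavi~\cite{ND} found the capacity of the symmetric diamond network within a constant factor; there a single message is sent and the relays do not hear one another. Haddad and L\'ev\^eque~\cite{HL} strengthened a weak signal by repeated back-and-forth beamforming, which in their broadcast problem is optimal up to a factor $m^{\epsilon}$. Our codes use these ideas, and our main contribution is the converses.

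In Section~\ref{sec-conv}, we state two converse theorems. Theorem~\ref{thm-rounds} holds for every gain matrix and every code that consults the feedback $L$ times. Theorem~\ref{thm-linear} holds for gain matrices of small factorization norm and every code that is linear in the feedback.

In Section~\ref{sec-sym}, we show that both are tight for (\ref{sym}) when $\snr$, $\inr$ and $P$ are fixed and $m\to\infty$. For fixed $L\ge 1$, the best rate per user is of order $m^{L/(L+1)}$ (Theorem~\ref{sym-rounds}). The code of~\cite{LH} has $L=1$, so no refinement that keeps its two stages can exceed order $\sqrt m$. For linear codes, the best rate per user is (Theorem~\ref{sym-linear})
$$
(1+o(1))\,\frac{\inr\,P}{2}\cdot\frac{m\log\log m}{\log m}.
$$
If only $o(m/\log m)$ users have messages, then (\ref{coop}) is asymptotically the capacity over all codes (Theorem~\ref{sym-few}). We do not know whether nonlinear codes with unlimited feedback can remove the logarithmic loss when all users are active.

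\section{Converse Theorems}\label{sec-conv}

The messages are independent, and $M_j$ is uniform on $\lceil e^{TR_j}\rceil$ values. A rate tuple is achievable in a class of codes if, within that class, the probability that some receiver errs can be made to vanish as $T\to\infty$ subject to
\begin{equation}\label{power}
\E\int_0^TX_j^2(t)\,dt\le P_jT,\qquad j=1,\dots,m.
\end{equation}
The almost sure constraint of~\cite{LH} implies (\ref{power}), so our converses apply to it as well; for achievability see Remark~\ref{rem-as}. We consider the following two classes. In both, the decoders are arbitrary.

\begin{itemize}
\item[(a)] \textbf{$L$-round codes.} There are deterministic times $0=T_0<\dots<T_{L+1}=T$ such that, on $(T_l,T_{l+1}]$, each $X_j$ is an arbitrary measurable function of $M_j$ and $Y_{j,0}^{T_l}$.
\item[(b)] \textbf{Linear codes.} For arbitrary codewords $u_j(\cdot,M_j)\in L^2[0,T]$ and deterministic square-integrable kernels $g_j$,
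\begin{equation}\label{lin}
X_j(t)=u_j(t,M_j)+\int_0^tg_j(t,s)\,dY_j(s).
\end{equation}
\end{itemize}
Class (a) allows the senders to decode, quantize or hash what they hear. Class (b) is the continuous-time form of the class studied for multiple access channels in~\cite{AWKJ}. It contains codes of Schalkwijk--Kailath type~\cite{SK,Kr} and amplify-and-forward with any number of hops.

Our bounds involve two parameters of the gain matrix, which we assume is nonzero. The first is
$$
d=\max_j\sum_{i=1}^m a_{ij}^2,
$$
so that (\ref{coop}) gives $\sum_jR_j\le\frac d2\sum_jP_j$. The second is any $\beta$ for which there are vectors $p_i,q_j$ in some $\mathbb R^r$ with
\begin{equation}\label{fact}
a_{ij}=\langle p_i,q_j\rangle,\qquad |p_i|\le1,\qquad |q_j|^2\le\beta .
\end{equation}
Note that $d\le m\beta$. The least $\beta$ is the square of the $\gamma_2$ factorization norm, and it is at most the rank of the matrix times $\max a_{ij}^2$~\cite{LMSS}.

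The first theorem says that few rounds cannot approach (\ref{coop}) when $\beta$ is much smaller than $d$.

\begin{thm}\label{thm-rounds}
Assume (\ref{fact}) and let $L\ge1$. Every rate tuple achievable by $L$-round codes satisfies
$$
\sum_jR_j\le 6\,d\left(\frac{\beta}{d}\right)^{1/(L+1)}\sum_jP_j .
$$
\end{thm}

\begin{proof}
See Appendix~\ref{app-rounds}, which uses the two lemmas of Appendix~\ref{app-lemmas}.
\end{proof}

For linear codes, a loss remains even when the feedback is instantaneous.

\begin{thm}\label{thm-linear}
There are absolute constants $c$ and $m_0$ with the following property. Assume (\ref{fact}), $m\ge m_0$ and $\kappa:=m\beta/d\le\sqrt m$, and put $\lambda=\log(\kappa\log m)$. Every rate tuple achievable by linear codes satisfies
$$
\sum_jR_j\le \frac d2\cdot\frac{\lambda+\log\lambda+c}{\log m}\sum_jP_j .
$$
\end{thm}

\begin{proof}
See Appendix~\ref{app-linear}.
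\end{proof}

\begin{rem}
By (\ref{fact}), every receiver sees a noisy projection of the one signal $S=\sum_jq_jX_j$. Both proofs compare the receivers with a virtual receiver that observes $S$ and gives no feedback. Lemma~\ref{lem-one} bounds the sum rate by what the virtual receiver learns about $S$, and Lemma~\ref{lem-two} bounds that quantity by the energy.

For linear codes on (\ref{sym}), Lemma~\ref{lem-two} shows that each dimension of $S$ that rises above the noise costs energy about $\log m/(m\,\inr)$. At that price it pays to use the dimension at a signal-to-noise ratio near $\log m$, where it carries about $\frac12\log\log m$ nats. This explains the form of the answer.
\end{rem}

The next example shows that, for $L=1$, Theorem~\ref{thm-rounds} has the right dependence on both $d$ and $\beta$.

\begin{example}
Let $H$ be a symmetric Hadamard matrix of order $r$, where $r$ divides $m$. Let $J$ be the all-ones matrix of order $m/r$, and take $A=(a_{ij})=H\otimes J$ and $P_j=P$. Then $d=m$ and we may take $\beta=r$, so one-round codes give at most $6P\sqrt{mr}$ per user.

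Conversely, use the slots (\ref{slots}) below. In a first slot, one sender in each of the $r$ blocks sends an independent centered symbol of variance $(mr)^{-1/2}$. In a second slot, every sender forwards its output multiplied by $\alpha=(r/m^3)^{1/4}$. Since $A^2=m(I\otimes J)$, each active receiver obtains its own symbol with variance $1$, free of interference, in Gaussian noise of variance at most $2$. The total energy per active user is at most $3(mr)^{-1/2}$. Rotating the active users gives rate $\frac16\log(3/2)\,P\sqrt{mr}$ to everyone.

For $r=m$, this linear code is within a constant factor of (\ref{coop}). So the loss in Theorem~\ref{thm-linear} does depend on $\kappa$ being small.
\end{example}

\section{The Symmetric Channel}\label{sec-sym}

For the channel (\ref{sym}), let $C_L(m)$ and $C_{\rm lin}(m)$ be the suprema of the rates $R$ for which $(R,\dots,R)$ is achievable by $L$-round codes and by linear codes, respectively. With orthonormal $e_0,\dots,e_m$, the vectors
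$$
p_i=\frac{e_0+e_i}{\sqrt2},\qquad q_j=\sqrt2\left(\sqrt{\inr}\,e_0+(\sqrt{\snr}-\sqrt{\inr})\,e_j\right)
$$
show that we may take
\begin{equation}\label{params}
d=\snr+(m-1)\inr,\qquad\beta=4\max(\snr,\inr).
\end{equation}

All our codes have the following structure. Divide time into slots of length $\delta$. In a slot, sender $j$ transmits the constant $x_j/\sqrt\delta$, at energy $x_j^2$, and receiver $i$ divides its increment by $\sqrt\delta$. This gives
\begin{equation}\label{slots}
y_i=\sum_ja_{ij}x_j+z_i
\end{equation}
with independent standard normal $z_i$, and any number of slots fits in $[0,T]$. Rescale the inputs so that the cross gain is $1$ and the power is $P'=\inr\,P$. Sender $j$ knows $x_j$, so it can compute $\tilde y_j=\sum_kx_k+z_j$.

In one \emph{run}, a source sends one codeword symbol $u$ in slot $0$ and is then silent. The other $n=m-1$ senders act as relays, and the source's receiver keeps only the last slot. Different runs use different slots, so each pair sees a memoryless Gaussian channel, on which it uses a capacity-achieving codebook. A bar will denote an average over the $n$ relays.

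\subsection{Codes with few rounds}

\begin{thm}\label{sym-rounds}
For all $m\ge2$ and $L\ge1$,
$$
C_L(m)\le12\max(\snr,\inr)\,P\,m^{L/(L+1)}.
$$
If moreover $L(L+1)\le\log(m-1)$, then
$$
C_L(m)\ge\frac{\inr\,P}{33}\,(m-1)^{L/(L+1)}.
$$
\end{thm}

\begin{proof}
\textbf{The converse part.} Apply Theorem~\ref{thm-rounds} with (\ref{params}), using $d\le m\max(\snr,\inr)$ and $4^{1/(L+1)}\le2$.

\textbf{The achievability part.} Let $g=e\,n^{1/(L+1)}$. The assumption on $L$ says that $g^L\le n$. The source symbol has mean square $g/n$. In slot $l=1,\dots,L$, each relay sends $\sqrt g/n$ times its previous $\tilde y_j$. The total input $s_l$ in slot $l$ satisfies $s_0=u$ and $s_l=\sqrt g\,(s_{l-1}+\bar z_{l-1})$. For $l\le L$,
$$
\E s_{l-1}^2=\frac{g+g^2+\dots+g^l}{n}\le\frac{2g^L}{n}\le2 .
$$
So each relaying slot costs total energy at most $3g/n$, and the run costs at most $3(L+1)g/n$.

In slot $L$, the receiver sees a signal of mean square $g^{L+1}/n=e^{L+1}$ in noise of variance $1+(g+\dots+g^L)/n\le3$. Since $1+x^2/4\ge x$, the run carries at least $(L+1)/4$ nats.

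Let the users take turns as the source. In a cycle of $m$ runs, each sender spends the total energy of one run. The rate per user is therefore at least $P'n/(12g)$, and $12e<33$. Placing slot $l$ of all runs in $(T_l,T_{l+1}]$ makes this an $L$-round code.
\end{proof}

\subsection{Linear codes}

With unlimited rounds, it is cheaper to amplify in many small steps. The following lemma is back-and-forth beamforming~\cite{HL} with small steps, in which each relay also combines everything it has heard.

\begin{lem}\label{amp}
Let $m\ge2$, $h\ge1$ and $\tau>0$. With linear codes, any $k$ of the users can simultaneously achieve the rate
\begin{equation}\label{amp-rate}
\frac{\inr\,P\,n}{2}\cdot\frac{\log\left(1+\tau/(1+3/h)\right)}{\tau+\frac kn\left(\log n+h(2\tau+8)\right)} .
\end{equation}
\end{lem}

\begin{proof}
After slot $0$, relay $j$ holds $v_j=u+z_j$. In slot $l=1,\dots,s$, it sends $c_lv_j/n$, obtains $\tilde y_j=c_l\bar v+z_j$ with fresh noise $z_j$, and updates
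$$
v_j\leftarrow\frac{v_j+c_l\tilde y_j}{\sqrt{g_l}},\qquad g_l=1+c_l^2 .
$$
The deviations $v_j-\bar v$ remain centered, independent of $\bar v$, and of variance $1-1/n$. The average evolves as $\bar v\leftarrow\sqrt{g_l}\,\bar v+c_l\bar z/\sqrt{g_l}$.

Put $\Gamma_l=g_1\cdots g_l$ and $\Gamma_0=1$. Choose $g_1=h$ and $g_2=\dots=g_s=n^{1/(s-1)}$, so that $\Gamma_s=hn$, and take $s$ large enough that $\sum_lc_l^2\le h+\log n$. After slot $l$ we have $\bar v=\sqrt{\Gamma_l}\,(u+\eta_l)$, where $\eta_l$ is Gaussian, independent of $u$, and
$$
n\,\E\eta_l^2=1+\sum_{i=1}^l\frac{g_i-1}{g_i\Gamma_i}
\le1+\frac1h+\sum_{i=2}^s\left(\frac1{\Gamma_{i-1}}-\frac1{\Gamma_i}\right)\le1+\frac2h .
$$
In a final slot, each relay sends $v_j/n$. Dividing its output by $\sqrt{hn}$, the receiver obtains $u$ in Gaussian noise of variance at most $(1+3/h)/n$.

Given $u$, we have $\E v_j^2\le1+\Gamma_l(u^2+3/n)$ after slot $l$. Also $\sum_lc_l^2\Gamma_{l-1}=\Gamma_s-1\le hn$. Hence each relay spends expected energy at most
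$$
\frac{h+\log n+h(nu^2+3)}{n^2}+\frac{1+h(nu^2+3)}{n^2}\le\frac{\log n+h(2nu^2+8)}{n^2}.
$$
Use codewords of mean square at most $\tau/n$, and let the $k$ users take turns as the source. In a cycle of $k$ runs, each of them conveys $\frac12\log(1+\tau/(1+3/h))$ nats, and no sender spends more than $\tau/n+k(\log n+h(2\tau+8))/n^2$. This gives (\ref{amp-rate}).
\end{proof}

\begin{thm}\label{sym-linear}
Fix $\snr\ge0$, $\inr>0$ and $P>0$. As $m\to\infty$,
$$
C_{\rm lin}(m)=\frac{\inr\,P}{2}\cdot\frac{m}{\log m}\,\bigl(\log\log m+O(\log\log\log m)\bigr).
$$
The same expansion holds for the largest linear sum rate divided by $m$.
\end{thm}

\begin{proof}
\textbf{The converse part.} By (\ref{params}), $d=m\,\inr\,(1+O(1/m))$ and $\kappa=O(1)$. So $\lambda=\log\log m+O(1)$ in Theorem~\ref{thm-linear}.

\textbf{The achievability part.} Take $k=m$, $h=1$ and $\tau=\log m/\log\log m$ in Lemma~\ref{amp}. The numerator of the last fraction in (\ref{amp-rate}) is $\log\log m-O(\log\log\log m)$, and its denominator is $(1+O(1/\log\log m))\log m$.
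\end{proof}

\begin{rem}
By Theorems~\ref{sym-rounds} and~\ref{sym-linear}, $L$-round codes, linear or not, can reach a fixed fraction of $C_{\rm lin}(m)$ only if $L\ge(1-o(1))\log m/\log\log m$.
\end{rem}

\subsection{Few active users}

The loss disappears when most senders have no message and only relay.

\begin{thm}\label{sym-few}
Fix $\snr\ge0$, $\inr>0$ and $P>0$, and suppose that only $k$ users have messages, where $1\le k=o(m/\log m)$. The largest rate that they can achieve simultaneously, over all codes, is $(1+o(1))\,m\,\inr\,P/2$.
\end{thm}

\begin{proof}
The converse is (\ref{coop}). For achievability, take $h=\log m$ and $\tau=\sqrt{k\log m/m}\to0$ in Lemma~\ref{amp}. The numerator of the last fraction in (\ref{amp-rate}) is $(1-o(1))\tau$, and its denominator is $\tau+O(\tau^2)$.
\end{proof}

\begin{rem}\label{rem-as}
The rates in this section are also achievable under the almost sure power constraint of~\cite{LH}. Given the messages, a sender's energy is a sum over independent runs and has variance $O(T)$. Design the code for slightly less power, and let a sender fall silent when it would exceed its budget. By Chebyshev's inequality this has vanishing probability. The cutoff does not change the number of rounds, and a linear code departs from (\ref{lin}) only on that event.
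\end{rem}

\section{Conclusions and Future Work}

On the symmetric channel with independent noises, feedback gives a gain that grows without bound in the number of users, however weak the cross links are. We have found its order for a fixed number of rounds and its exact asymptotics for linear codes. Two questions remain.

1) Over all codes, the capacity per user lies between $(1-o(1))\,\inr\,P\,m\log\log m/(2\log m)$ and $(1+o(1))\,\inr\,P\,m/2$. Both lemmas in Appendix~\ref{app-lemmas} hold for nonlinear codes. Apart from discretization, linearity is used only to replace the codewords by Gaussian vectors without changing any covariance. Can this step be avoided?

2) For general gain matrices, both converses lose their force when $\beta$ is comparable to $d$. What is the feedback gain for a matrix of independent random signs?

\section*{Appendices}\appendix

\section{Two Lemmas on a Virtual Receiver}\label{app-lemmas}

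A finite or infinite sequence of independent $N(0,1)$ variables will be called standard Gaussian. A \emph{staged system} consists of independent $M_1,\dots,M_m$ and
$$
y_i^l=\sum_ja_{ij}x_j^l+z_i^l,\qquad l=0,\dots,L,
$$
where the $z_i^l$ are standard Gaussian, independent of one another and of $M=(M_1,\dots,M_m)$, and the square-summable sequence $x_j^l$ is a function of $(M_j,y_j^0,\dots,y_j^{l-1})$. An $L$-round code becomes a staged system on expanding in an orthonormal basis of each $L^2(T_l,T_{l+1})$.

Write $\En_l=\sum_j\E|x_j^l|^2$ and assume that $\En=\sum_l\En_l$ is finite. Given (\ref{fact}) and $\gamma>0$, define
$$
S^l=\sum_jq_j\otimes x_j^l,\qquad V^l=\sqrt\gamma\,S^l+N^l,
$$
where the $N^l$ are standard Gaussian and independent of everything else. The virtual output $V$ is not fed back. A symbol without the superscript $l$ denotes the collection over all stages.

\begin{lem}\label{lem-one}
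If the $M_i$ take finitely many values and $\gamma>1$, then
$$
\sum_iI(M_i;y_i)\le\frac{\gamma}{\gamma-1}\,I(S;V).
$$
\end{lem}

The proof smooths a posterior by reverse hypercontractivity, a method due to Liu, van Handel and Verd\'u~\cite{LHV} that was applied to relay channels in~\cite{LO}. We use the following case of Borell's inequality~\cite{Bo}. For bounded measurable $\varphi\ge0$, $0<\epsilon<1$ and independent standard Gaussian $N,N'$,
\begin{equation}\label{borell}
\E\log\E\left[\varphi(\sqrt\epsilon N+\sqrt{1-\epsilon}\,N')\,\middle|\,N\right]\ge\frac1{1-\epsilon}\log\E\left[\varphi(N)^{1-\epsilon}\right].
\end{equation}
For infinite sequences, apply it to the conditional expectations of $\varphi+\eta$ given finitely many coordinates, pass to the limit, and let $\eta\downarrow0$.

\begin{proof}
Put $\epsilon=1/\gamma$.

\textbf{Step 1.} Let a finite-valued $U$, a random element $W$ and a square-summable $s$ be functions of a random element $\Xi$. Let $z$ be standard Gaussian, possibly dependent on $\Xi$, and let $N$ be standard Gaussian and independent of $(\Xi,z)$. We claim that
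\begin{equation}\label{swap}
I(U;W,s+z)\le I(U;W,s+\sqrt\epsilon N)+\frac{I(z;\Xi)}{1-\epsilon}.
\end{equation}
Let $f(\cdot|w,y)$ be the conditional law of $U$ given $(W,s+z)=(w,y)$, and put $\tilde f(\cdot|w,y)=\E f(\cdot|w,y+\sqrt{1-\epsilon}\,N')$. This is again a probability kernel, so
$$
-H(U|W,s+\sqrt\epsilon N)\ge\E\log\tilde f(U|W,s+\sqrt\epsilon N).
$$
Condition on $\Xi$ and put $\varphi(x)=f(U|W,s+x)$. By (\ref{borell}) and the Donsker--Varadhan inequality,
\begin{align*}
\E\left[\log\tilde f(U|W,s+\sqrt\epsilon N)\,\middle|\,\Xi\right]
&\ge\frac1{1-\epsilon}\log\E\left[\varphi(N)^{1-\epsilon}\,\middle|\,\Xi\right]\\
&\ge\E[\log\varphi(z)\,|\,\Xi]-\frac{D(P_{z|\Xi}\|P_z)}{1-\epsilon}.
\end{align*}
The expectation of the last line is $-H(U|W,s+z)-I(z;\Xi)/(1-\epsilon)$, which proves (\ref{swap}).

\textbf{Step 2.} By appending a coordinate in which all $q_j$ vanish, we may assume that $|p_i|=1$. This does not change $I(S;V)$. Realize the noises as $z_i^l=(p_i^{\top}\otimes I)\zeta_i^l$ with independent standard Gaussian $\zeta_i^l$. Then $y_i^l$ is a function of $w_i^l=S^l+\zeta_i^l$, and so $I(M_i;y_i)\le I(M_i;w_i)$.

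We replace $w_i^l$ by $V^l$ one stage at a time, starting from the last. For stage $l$, apply (\ref{swap}) with
$$
U=M_i,\quad W=(w_i^{<l},V^{>l}),\quad s=S^l,\quad z=\zeta_i^l,\quad N=N^l,
$$
and $\Xi=(M,\zeta^{<l},V^{>l})$, where $\zeta^{<l}$ contains the earlier noises of all users. The hypotheses hold because $S^l$ and $w_i^{<l}$ are functions of $(M,\zeta^{<l})$, and $N^l$ affects nothing but $V^l$. Since $\zeta_i^l$ is independent of $(M,\zeta^{<l})$, we obtain
$$
I(M_i;w_i^{\le l},V^{>l})\le I(M_i;w_i^{<l},V^{\ge l})+\frac{I(\zeta_i^l;V|M,\zeta^{<l})}{1-\epsilon}.
$$

\textbf{Step 3.} Sum over $l$ and then over $i$. The $M_i$ are independent, and so are the $\zeta_i^l$ given $(M,\zeta^{<l})$. Therefore
\begin{align*}
\sum_iI(M_i;w_i)&\le I(M;V)+\frac1{1-\epsilon}\sum_lI(\zeta^l;V|M,\zeta^{<l})\\
&\le\frac{I(M,\zeta;V)}{1-\epsilon}=\frac{I(S;V)}{1-\epsilon}.\qedhere
\end{align*}
\end{proof}

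\begin{lem}\label{lem-two}
For every staged system, with arbitrary independent $M_j$, and every $\gamma>0$,
\begin{equation}\label{two-a}
I(S;V)\le\tfrac12(d+2\gamma\beta)\,\En .
\end{equation}
Moreover, for $0<\rho\le1/2$,
\begin{equation}\label{two-b}
I(S;V)\le(\rho d+\gamma\beta\rho^{-L})\,\En .
\end{equation}
\end{lem}

The proof tracks the dependence between two parties, as in the dependence balance bounds of~\cite{HW}. As in the cuts of~\cite{ND}, a subset of the senders is used to predict the sum of all inputs.

\begin{proof}
We use a standard bound. Let $z$ be standard Gaussian and independent of $(F,G)$, let $s$ be a function of $(F,G)$, and let $\hat s$ be a function of $G$. Comparing with the law of $\hat s+z$ gives
\begin{equation}\label{gauss}
I(F;s+z\,|\,G)\le\tfrac12\E|s-\hat s|^2 .
\end{equation}

\textbf{Step 1.} Fix sets of users $J_0\supset J_1\supset\dots\supset J_L$. Party $O$ starts with the messages in $J_0$, and in stage $l$ it observes $\dot O_l=(y_i^l)_{i\in J_l}$. Party $Z$ starts with the other messages, and in stage $l$ it observes $\dot Z_l=((y_i^l)_{i\notin J_0},V^l)$. Let $O_l$ and $Z_l$ be their data before stage $l$. Let $F_l$ consist of all messages and all outputs, real and virtual, before stage $l$.

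Given $F_l$, the observations $\dot O_l$ and $\dot Z_l$ are independent. Hence
\begin{align*}
I(O_{l+1};Z_{l+1})-I(O_l;Z_l)&=I(O_l;\dot Z_l|Z_l)+I(\dot O_l;Z_{l+1}|O_l)\\
&\le I(F_l;\dot Z_l|Z_l)+I(F_l;\dot O_l|O_l).
\end{align*}
We have $I(O_0;Z_0)=0$, and $V$ is part of $Z_{L+1}$. Since $I(S;V)\le I(O_{L+1};V)+I(S;V|O_{L+1})$, it follows that
\begin{equation}\label{balance}
I(S;V)\le I(S;V|O_{L+1})+\sum_l\left[I(F_l;\dot O_l|O_l)+I(F_l;\dot Z_l|Z_l)\right].
\end{equation}

\textbf{Step 2.} Let $1>\pi_0\ge\dots\ge\pi_L>0$. Take independent uniform variables $\omega_j$ on $[0,1]$, independent of the system, and put $J_l=\{j:\omega_j\le\pi_l\}$. We average (\ref{balance}) over these sets. Define
$$
\hat x_j^0=\E x_j^0,\qquad \hat x_j^l=\frac{\mathbf 1\{j\in J_{l-1}\}}{\pi_{l-1}}\,x_j^l\quad(l\ge1),\qquad
\check x_j^l=\frac{\mathbf 1\{j\notin J_0\}}{1-\pi_0}\,x_j^l .
$$
Then $\hat x_j^l$ is a function of $O_l$, and $\check x_j^l$ is a function of $Z_l$.

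The errors $x_j^l-\hat x_j^l$ are orthogonal for different $j$. For $l=0$ this follows from the independence of the messages, and for $l\ge1$ from that of the $\omega_j$. Their mean squares are at most $\theta_l\E|x_j^l|^2$, where $\theta_0=1$ and $\theta_l=1/\pi_{l-1}-1$. Likewise, the errors $x_j^l-\check x_j^l$ are orthogonal, with factor $\theta'=\pi_0/(1-\pi_0)$.

If $i\in J_l$, party $O$ knows $x_i^l$, and it predicts the mean of $y_i^l$ by $a_{ii}x_i^l+\sum_{j\ne i}a_{ij}\hat x_j^l$. The error of this prediction does not involve $\omega_i$. So by (\ref{gauss}), the average of $I(F_l;\dot O_l|O_l)$ is at most $\frac12\pi_l\theta_ld\,\En_l$.

In the same way, predicting $S^l$ by $\sum_jq_j\otimes\check x_j^l$, the average of $I(F_l;\dot Z_l|Z_l)$ is at most $\frac12((1-\pi_0)d+\gamma\beta)\theta'\En_l$. Predicting $S^l$ by $\sum_jq_j\otimes\hat x_j^l$, the average of $I(S;V|O_{L+1})$ is at most $\frac12\gamma\beta\sum_l\theta_l\En_l$. Altogether,
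$$
I(S;V)\le\frac12\sum_l\left[(\pi_l\theta_l+\pi_0)\,d+\gamma\beta(\theta_l+\theta')\right]\En_l .
$$

\textbf{Step 3.} For $\pi_l=1/2$ we have $\theta_l=\theta'=1$, which gives (\ref{two-a}). For $\pi_l=\rho^{l+1}$ we have $\pi_l\theta_l\le\rho$ and $\theta_l,\theta'\le\rho^{-L}$, which gives (\ref{two-b}).
\end{proof}

\section{Proof of Theorem~\ref{thm-rounds}}\label{app-rounds}

Let $\rho=(\beta/d)^{1/(L+1)}$. If $\rho>1/2$, the theorem follows from (\ref{coop}). Otherwise, apply Lemma~\ref{lem-one} and (\ref{two-b}) with $\gamma=2$. Since $\beta\rho^{-L}=\rho d$, every $L$-round code satisfies
$$
\sum_iI(M_i;Y_i)\le2(\rho d+2\beta\rho^{-L})\,\En\le6\rho d\,T\sum_jP_j .
$$
By Fano's inequality, a code with error probability $P_e$ has $(1-P_e)TR_i\le I(M_i;Y_i)+\log2$. Sum over $i$, divide by $T$ and let $T\to\infty$. \qed

\section{Proof of Theorem~\ref{thm-linear}}\label{app-linear}

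By Fano's inequality, it suffices to prove that every linear code of total expected energy $\En$ satisfies
\begin{equation}\label{goal}
\sum_iI(M_i;Y_i)\le\frac d2\cdot\frac{\lambda+\log\lambda+c}{\log m}\,\En .
\end{equation}

\textbf{Step 1.} We reduce (\ref{goal}) to finitely many slots. Let $A=(a_{ij})$, let $G$ be the diagonal Volterra operator with kernels $g_j$, and put $\xi_j(t)=\int_0^tg_j(t,s)\,dB_j(s)$. Then (\ref{IC}) and (\ref{lin}) read $X=u+GAX+\xi$. A Volterra operator with square-integrable kernel is quasinilpotent, so $X=(I-GA)^{-1}(u+\xi)$.

Divide $[0,T]$ into $\nu$ equal slots. Replace each $u_j$ by its averages on the slots. Replace each $g_j$ by its averages on the squares strictly below the diagonal, and by zero elsewhere. As $\nu\to\infty$, these approximations converge in $L^2$. So the operators $G$ converge in norm, and the processes $\xi$ converge in mean square by the It\^o isometry. Hence the new inputs converge to $X$ in $L^2(\Omega\times[0,T])$. Their energies converge, and the new outputs converge to $Y$ uniformly in probability.

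Relative entropy, and hence mutual information, is lower semicontinuous under weak convergence~\cite{Po}. It is therefore enough to prove (\ref{goal}) for the approximating codes. For such a code, the Brownian bridges inside the slots are independent of the messages and of all slot increments, so they may be discarded. What remains is a staged system with $\nu$ one-dimensional stages, in which the inputs are linear in the codewords $u_1,\dots,u_m\in\mathbb R^{\nu}$ and the noises.

\textbf{Step 2.} Let $K$ be the covariance matrix of $S$. Apply Lemma~\ref{lem-one} with a parameter $t>1$ in place of $\gamma$. Since Gaussian vectors maximize entropy,
\begin{equation}\label{c1}
\sum_iI(M_i;y_i)\le\frac{t}{2(t-1)}\log\det(I+tK).
\end{equation}

Now replace the codewords by independent centered Gaussian vectors with the same covariances, and regard these as the messages. By linearity, $K$ is unchanged, the energy does not increase, and $S$ becomes Gaussian. Applying (\ref{two-a}) to this system gives, for every $\gamma>0$,
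\begin{equation}\label{c2}
\log\det(I+\gamma K)\le(d+2\gamma\beta)\,\En .
\end{equation}
Finally, the Cauchy--Schwarz inequality gives
\begin{equation}\label{c3}
\operatorname{tr}K\le\E|S|^2\le m\beta\,\En .
\end{equation}

\textbf{Step 3.} Let $1<t\le\gamma$, $\ell>0$ and $\alpha=\log(1+t\ell)/\log(1+\gamma\ell)$. We claim that
\begin{equation}\label{scalar}
\log(1+tx)\le\alpha\log(1+\gamma x)+x/\ell,\qquad x\ge0 .
\end{equation}
As a function of $y=\log(1+\gamma x)$, the left side equals $\log(1-t/\gamma+(t/\gamma)e^y)$, which is convex and vanishes at $0$. So for $x\le\ell$ it is at most $\alpha y$. For $x>\ell$, it is at most $\log(1+t\ell)+\log(x/\ell)\le\alpha y+x/\ell$. This proves (\ref{scalar}).

Sum (\ref{scalar}) over the eigenvalues of $K$ and use (\ref{c1})--(\ref{c3}):
$$
\sum_iI(M_i;y_i)\le\frac{t}{2(t-1)}\left[(d+2\gamma\beta)\,\frac{\log(1+t\ell)}{\log(1+\gamma\ell)}+\frac{m\beta}{\ell}\right]\En .
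$$
Choose $\ell=\kappa\log m=e^{\lambda}$, $\gamma=m/\ell$ and $t=\lambda$. Since $1\le\kappa\le\sqrt m$, we have $2\le\lambda\le\log m\le\gamma$ for $m\ge m_0$. Also $\gamma\beta=m\beta/\ell=d/\log m$. The right side is thus at most
$$
\frac{d\,\En}{2\log m}\cdot\frac{\lambda}{\lambda-1}\left[\left(1+\frac2{\log m}\right)(\lambda+\log\lambda+1)+1\right]
\le\frac{d\,\En}{2\log m}\,(\lambda+\log\lambda+c)
$$
for an absolute constant $c$. This proves (\ref{goal}). \qed

\begin{thebibliography}{99}

\bibitem{AWKJ} E.~Ardestanizadeh, M.~Wigger, Y.-H.~Kim and T.~Javidi. Linear-feedback sum-capacity for Gaussian multiple access channels. \emph{IEEE Trans. Inf. Theory}, vol.~58, 2012.

\bibitem{Bo} C.~Borell. Positivity improving operators and hypercontractivity. \emph{Math. Z.}, vol.~180, 1982.

\bibitem{DH} A.~F.~Dana and B.~Hassibi. On the power efficiency of sensory and ad hoc wireless networks. \emph{IEEE Trans. Inf. Theory}, vol.~52, 2006.

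\bibitem{HL} S.~Haddad and O.~L\'ev\^eque. On the broadcast capacity of large wireless networks at low SNR. arXiv:1509.05856.

\bibitem{HW} A.~P.~Hekstra and F.~M.~J.~Willems. Dependence balance bounds for single-output two-way channels. \emph{IEEE Trans. Inf. Theory}, vol.~35, 1989.

\bibitem{KZZ} T.~T.~Kadota, M.~Zakai and J.~Ziv. Mutual information of the white Gaussian channel with and without feedback. \emph{IEEE Trans. Inf. Theory}, vol.~17, 1971.

\bibitem{Kr} G.~Kramer. Feedback strategies for white Gaussian interference networks. \emph{IEEE Trans. Inf. Theory}, vol.~48, 2002.

\bibitem{LMSS} N.~Linial, S.~Mendelson, G.~Schechtman and A.~Shraibman. Complexity measures of sign matrices. \emph{Combinatorica}, vol.~27, 2007.

\bibitem{LHV} J.~Liu, R.~van Handel and S.~Verd\'u. Second-order converses via reverse hypercontractivity. \emph{Math. Stat. Learn.}, vol.~2, 2019.

\bibitem{LO} J.~Liu and A.~\"Ozg\"ur. Capacity upper bounds for the relay channel via reverse hypercontractivity. \emph{IEEE Trans. Inf. Theory}, vol.~66, 2020.

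\bibitem{LH} X.~Liu and G.~Han. On continuous-time Gaussian channels. arXiv:1704.02569.

\bibitem{MTP} S.~Mohajer, R.~Tandon and H.~V.~Poor. On the feedback capacity of the fully connected $K$-user interference channel. \emph{IEEE Trans. Inf. Theory}, vol.~59, 2013.

\bibitem{ND} U.~Niesen and S.~N.~Diggavi. The approximate capacity of the Gaussian $N$-relay diamond network. \emph{IEEE Trans. Inf. Theory}, vol.~59, 2013.

\bibitem{Po} E.~C.~Posner. Random coding strategies for minimum entropy. \emph{IEEE Trans. Inf. Theory}, vol.~21, 1975.

\bibitem{SK} J.~P.~M.~Schalkwijk and T.~Kailath. A coding scheme for additive noise channels with feedback I: No bandwidth constraint. \emph{IEEE Trans. Inf. Theory}, vol.~12, 1966.

\bibitem{ST} C.~Suh and D.~Tse. Feedback capacity of the Gaussian interference channel to within 2 bits. \emph{IEEE Trans. Inf. Theory}, vol.~57, 2011.

\end{thebibliography}

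\end{document}
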